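\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\radj}{R-Adj-CSP$(L)$}

\begin{document}

\title{On the Complexity of Robust Multi-Stage Constraint Satisfaction: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goerigk, Lendl and Wulf derive the hardness of several robust multi-stage problems from one game, robust adjustable SAT. A planner assigns variables in $K$ stages, and an adversary may fix up to $\Gamma$ of them per stage. We ask which constraints make this game hard. We answer this for every finite constraint language with constants, over every finite domain.

There are four cases. With a near-unanimity polymorphism, the problem is in P. Otherwise, with an edge polymorphism, it is coNP-complete for any number of stages $K\ge 2$. Otherwise, with a weak near-unanimity polymorphism, it is coNP-complete for fixed $K$ and PSPACE-complete for unbounded $K$. For all remaining languages, it is $\Sigma^p_{2K-1}$-complete and PSPACE-complete, respectively. For a fixed budget and unbounded $K$, the problem is in P if there is an edge polymorphism and PSPACE-complete if there is none. The same condition decides, without any complexity assumption, whether scenario generation always stops after polynomially many iterations.
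\end{abstract}

\section{Introduction}

\subsection{Motivation}

Goerigk, Lendl and Wulf \cite{GLW22} isolated the core of multi-stage optimization under discrete budgeted uncertainty in the problem R-Adj-SAT. A planner tries to satisfy a 3-CNF formula by assigning its variables in $K$ stages. Before each stage except the first, an adversary forces up to $\Gamma$ vulnerable variables of that stage to zero. The problem is $\Sigma^p_{2K-1}$-complete, and all other hardness results in \cite{GLW22} are derived from it.

This hardness has three possible sources: the constraints, the budget and the number of stages. Since 3-SAT is hard before any adversary appears, the result does not tell them apart. What happens if 3-clauses are replaced by 2-clauses, by linear equations, or by any other fixed kind of constraint?

One might expect tractable constraints to remove only the innermost quantifier, leaving a $\Sigma^p_{2K-2}$-complete problem. One might also expect them to make the whole game easy, as they do for quantified Boolean formulas. Neither guess is right. For dual-Horn formulas, for example, the game is coNP-complete for every fixed $K\ge2$. If $K$ is unbounded, it is PSPACE-complete already for $\Gamma=1$.

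\subsection{Background}

Gr\"une and Wulf \cite{GW23,GW24} and Gr\"une, Johannes, Orlin and Wulf \cite{GJOW26} extended the results of \cite{GLW22} to meta-theorems. These lift a large class of NP-complete nominal problems to the polynomial hierarchy and to PSPACE. They give sufficient conditions for hardness and do not cover tractable nominal problems. Detailed complexity maps are known for two-stage selection \cite{GHW26} and for robust linear and integer programming \cite{PKGH26}.

Without an adversary, the effect of the constraint type is understood. Schaefer \cite{Sch78} classified Boolean constraint satisfaction problems (CSPs), and Bulatov \cite{Bul17} and Zhuk \cite{Zhu20} classified all finite domains. Quantified CSPs behave much less regularly. Zhuk and Martin \cite{ZM22} refuted the conjectured classification and found DP-complete and $\Theta_2^p$-complete cases.

The closest model to ours is Chen's existentially restricted quantified CSP \cite{Che09}, in which universal variables switch constraints on. For bounded alternation, Chen proved a Boolean dichotomy, and membership in coNP for set-function, near-unanimity and Mal'tsev polymorphisms. For Horn constraints and unbounded alternation, he proved $\Pi^p_2$-hardness. He later conjectured a coNP bound for bounded-alternation quantified CSPs over all tractable languages with constants \cite{Che12}. His model has no budget and is coNP-hard already for equalities and constants. The question whether every compatible assignment of a fixed number of variables extends to a solution is studied in \cite{AGK13,HJ16}. Our main gadget builds on an idea of Bova, Chen and Valeriote \cite{BCV13}, who obtained hardness of formula comparison from a failure of congruence modularity; see also \cite{CV19}.

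\subsection{Contributions}

We allow constraints from any fixed finite language $L$ that contains the constants. An attack resets a variable to a default value given in the input. Our results are as follows.

\begin{itemize}
\item We determine the complexity for every $L$, whether or not $K$ and $\Gamma$ are fixed (Table~\ref{tab}). The budget and the number of stages have different tractability borders. Unless complexity classes collapse, no level of the polynomial hierarchy strictly between the first and the $(2K-1)$-th occurs. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:hard}.
\item We classify R-Adj-SAT under the original rule that attacked variables become zero. Only Horn languages deviate from the table (Section~\ref{sec:bool}).
\item We characterize the languages for which scenario generation always takes polynomially many iterations (Section~\ref{sec:ccg}).
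\end{itemize}

\begin{table}[htbp]
\centering\small
\begin{tabular}{ll|cccc}
 & & $K$ fixed & $K$ fixed & $K$ in input & $K$ in input\\
polymorphisms & example & $\Gamma$ fixed & $\Gamma$ in input & $\Gamma$ fixed & $\Gamma$ in input\\ \hline
NU & 2-SAT & P & P & P & P\\
edge, no NU & linear equations & P & coNP & P & coNP\\
WNU, no edge & dual-Horn 3-SAT & P & coNP & PSPACE & PSPACE\\
no WNU & 3-SAT & NP & $\Sigma^p_{2K-1}$ & PSPACE & PSPACE
\end{tabular}
\caption{Complexity of \radj. Fixed values satisfy $K\ge2$ and $\Gamma\ge1$. Every entry other than P denotes completeness. (W)NU stands for (weak) near-unanimity.}\label{tab}
\end{table}

\section{Robust Adjustable CSP}

Fix a finite set $D$ of size $d\ge2$. A \emph{language} $L$ is a finite set of relations on $D$ that contains $\{a\}$ for every $a\in D$. An \emph{$L$-formula} is a conjunction of constraints with relations from $L$, and CSP$(L)$ is the satisfiability problem for such formulas.

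\begin{quote}
Problem \radj\\
\textbf{Instance:} An $L$-formula $\varphi$ whose variables are partitioned into $V_1,\dots,V_K$. Sets $Y_t\subseteq V_t$ of \emph{vulnerable} variables for $t=2,\dots,K$. A \emph{default value} in $D$ for each vulnerable variable. An integer $\Gamma\ge0$.\\
\textbf{Question:} Can the planner ensure that $\varphi$ is satisfied in the following game? The planner assigns $V_1$. Then, for $t=2,\dots,K$, the adversary picks an \emph{attack} $S\subseteq Y_t$ with $|S|\le\Gamma$, and the planner assigns $V_t$. The assignment must \emph{obey} $S$, that is, give each variable in $S$ its default value.
\end{quote}

R-Adj-SAT is the case of 3-clauses with all defaults zero. We write $n$ for the number of variables. By adding a dummy variable, we assume $V_1\ne\emptyset$. Other stages may be empty.

A \emph{polymorphism} of $L$ is an operation $D^r\to D$ under which every relation of $L$ is closed when the operation is applied coordinatewise. As $L$ contains the constants, polymorphisms are idempotent: $f(x,\dots,x)=x$. A relation is \emph{invariant} if it is closed under all polymorphisms. We need three kinds of idempotent operations, of arity $r\ge3$.
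\begin{itemize}
\item A \emph{weak near-unanimity} (WNU) operation satisfies $f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)$.
\item A \emph{near-unanimity} (NU) operation is a WNU operation for which this common value is $x$.
\item An \emph{edge} operation returns $x$ whenever all arguments are $x$ except for $y$ in the positions of one of the sets $\{1,2\},\{1,3\},\{4\},\dots,\{r\}$. It is a \emph{$k$-edge} operation for $k=r-1$.
\end{itemize}
An NU operation with a dummy first argument is an edge operation. No projection is an edge operation, so by Fact~\ref{fact:alg}(b) below an edge polymorphism implies a WNU polymorphism. Hence every language lies in exactly one row of Table~\ref{tab}.

\begin{theorem}\label{thm:main}
For every language $L$, the complexity of {\radj} is as given in Table~\ref{tab}.
\end{theorem}

We use the following published results. The \emph{variety of $L$} is the variety generated by the algebra on $D$ whose operations are the polymorphisms of $L$.

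\begin{fact}\label{fact:alg}\leavevmode
\begin{enumerate}
\item[(a)] \cite{Bul17,Zhu20} CSP$(L)$ is in P if $L$ has a WNU polymorphism, and NP-complete otherwise.
\item[(b)] \cite{BJ01,MM08} If $L$ has no WNU polymorphism, there are an invariant set $B\subseteq D$ and a surjection $\pi:B\to\{0,1\}$ through which every polymorphism induces a projection.
\item[(c)] If $L$ has an edge but no NU polymorphism, there are an invariant set $B\subseteq D$, an abelian group $G\neq0$ and a surjection $\pi:B\to G$ through which every polymorphism induces an operation $\sum_i\alpha_i(x_i)$. Here the $\alpha_i$ are endomorphisms of $G$ that sum to the identity.
\item[(d)] \cite{Bar18,BIM10} If the variety of $L$ is congruence modular, then $L$ has an edge polymorphism.
\end{enumerate}
\end{fact}

Part (c) is a standard combination. By \cite{BIM10}, the variety is congruence modular but not congruence distributive, so it is not congruence meet-semidistributive. By \cite{HM88,Val09}, some quotient of a subalgebra is then strictly simple of unary or affine type. The edge operation excludes the unary type, and the affine type has the stated form \cite{Sze92}.

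Let $U_t=V_1\cup\dots\cup V_t$. The \emph{winning set} $W_t\subseteq D^{U_t}$ consists of the assignments after stage $t$ from which the planner can force a win. Thus $W_K$ is the solution set of $\varphi$, and
\begin{equation}\label{eq:W}
W_{t-1}=\bigcap_{S\subseteq Y_t,\ |S|\le\Gamma}P_t(S),\qquad\text{where } P_t(S)=\{f|_{U_{t-1}}: f\in W_t\text{ obeys }S\}.
\end{equation}
We have a Yes-instance if and only if $W_1\ne\emptyset$. Intersections and projections preserve invariance, so all sets $W_t$ and $P_t(S)$ are invariant.

\section{Upper Bounds}\label{sec:upper}

Directly from its definition, {\radj} is in PSPACE, and in $\Sigma^p_{2K-1}$ for fixed $K$. Each of the three kinds of polymorphism improves on this.

\subsection{Near-Unanimity Polymorphisms}

\begin{theorem}\label{thm:nu}
If $L$ has an NU polymorphism, then {\radj} is in P.
\end{theorem}
\begin{proof}
Let the polymorphism have arity $r+1$. By the theorem of Baker and Pixley \cite{BP75}, a tuple belongs to an invariant relation if its restriction to each set of at most $r$ coordinates belongs to the corresponding projection.

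We claim that $f\in W_{t-1}$ if and only if
\begin{equation}\label{eq:nu}
f|_I\in\{g|_I: g\in W_t\text{ obeys }S\}
\end{equation}
for all $I\subseteq U_{t-1}$ with $1\le|I|\le r$ and all attacks $S$ with $|S|\le r$. Necessity is clear. Conversely, let $S'$ be any attack, and extend $f$ by the default values on $S'$. Subsets of $S'$ are attacks. So by \eqref{eq:nu}, on any $r$ or fewer coordinates this extension agrees with some element of $W_t$. It therefore lies in the projection of $W_t$ onto $U_{t-1}\cup S'$, which means $f\in P_t(S')$.

Let $L'$ consist of $L$ and all invariant relations of arity at most $r$. This language is finite, and CSP$(L')$ is in P. The conditions \eqref{eq:nu} form an $L'$-formula for $W_{t-1}$ with $O(n^{2r})$ constraints. Each is computed from a formula for $W_t$ by at most $d^r$ satisfiability tests. We compute these formulas for $t=K,\dots,2$ and test whether $W_1\ne\emptyset$.
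\end{proof}

\subsection{Edge Polymorphisms}

Let $L$ have a $k$-edge polymorphism $e$. We store winning sets by generators, using the theory of \cite{BIM10,IMM10}. It associates with $e$ a fixed set $M\subseteq D^2$ of so-called minority pairs. The \emph{features} of a relation $R\subseteq D^n$ are
\begin{itemize}
\item the pairs $(I,f|_I)$ with $f\in R$ and $|I|<k$, and
\item the triples $(i,a,b)$ with $(a,b)\in M$ such that two tuples of $R$ agree on coordinates $1,\dots,i-1$ and have the values $a$ and $b$ at coordinate $i$.
\end{itemize}
A \emph{representation} of $R$ is a subset with the same features. There are $O(n^{k-1})$ possible features, and each is witnessed by at most two tuples. Greedy deletion thus shrinks any representation to size $O(n^{k-1})$. We do this after every operation.

\begin{fact}[\cite{BIM10,IMM10}]\label{fact:edge}
An invariant relation $R$ is generated under $e$ by each of its representations. A representation of $D^n$ can be computed in polynomial time. Given a representation of $R$ and a constraint from a fixed finite set of invariant relations, one can compute in polynomial time a representation of the set of tuples in $R$ that satisfy the constraint.
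\end{fact}

\begin{lemma}\label{lem:chain}
Every strictly decreasing chain of invariant subsets of $D^n$ has length $O(n^{k-1})$.
\end{lemma}
\begin{proof}
If invariant relations $R\subseteq Q$ have the same features, then $R$ generates $Q$, and so $R=Q$. Hence each step of the chain loses a feature.
\end{proof}

\begin{theorem}\label{thm:edge}
If $L$ has an edge polymorphism, then {\radj} is in coNP, and it is in P for every fixed $\Gamma$. In both statements, $K$ is part of the input.
\end{theorem}
\begin{proof}
Let $R',Q'$ be representations of invariant relations $R,Q$. The features of $R\times Q$ are determined by those of $R$ and $Q$, so $R'\times Q'$ represents $R\times Q$. Likewise, the projection of $R'$ onto an initial segment of the coordinates represents the same projection of $R$. If $R$ and $Q$ have the same arity, we obtain $R\cap Q$ from $R\times Q$ by imposing equality constraints and projecting onto the first half. By Fact~\ref{fact:edge}, all these operations take polynomial time.

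Order the variables by stage, and suppose that the adversary is restricted to an explicit list of attacks in each stage. We compute a representation of $W_K$ and evaluate \eqref{eq:W}, restricted to the lists, for $t=K,\dots,2$. This decides the restricted game in polynomial time. For fixed $\Gamma$, we can list all attacks.

For general $\Gamma$, Lemma~\ref{lem:chain} shows that each intersection in \eqref{eq:W} is attained by $O(n^{k-1})$ attacks. Restricting the adversary to these changes no winning set. So every No-instance has lists of polynomial size with which the adversary still wins, and a Yes-instance has no such lists.
\end{proof}

\subsection{Weak Near-Unanimity Polymorphisms}

Without an edge polymorphism, chains of invariant sets can be exponentially long (see Section~\ref{sec:ccg}). We only need that an \emph{empty} intersection has a small witness. We extract this from Zhuk's proof of the CSP dichotomy by following the recursion of his algorithm, and we do not optimize the bound.

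Let $w$ be a WNU polymorphism of arity $m$. By \cite{MM08}, we may take it to be \emph{special}, meaning that $x\circ y=w(x,\dots,x,y)$ satisfies $x\circ(x\circ y)=x\circ y$. In this subsection, \emph{closed} means closed under $w$. A \emph{box} is a product $D_1\times\dots\times D_n$ of nonempty closed subsets of $D$, its \emph{sides}. A \emph{system} over a box is a set of constraints whose relations are closed subsets of the corresponding products of sides. A relation is \emph{subdirect} if it projects onto each of its sides.

A \emph{path} is a sequence $z_1,C_1,z_2,\dots,C_{l-1},z_l$ in which constraint $C_i$ contains the variables $z_i,z_{i+1}$. It \emph{connects} $a_1$ to $a_l$ if there are values $a_2,\dots,a_{l-1}$ such that each $(a_i,a_{i+1})$ lies in the projection of $C_i$ onto $(z_i,z_{i+1})$. A system is
\begin{itemize}
\item \emph{cycle-consistent} if its constraints are subdirect and each path from a variable $z$ to itself connects every $a\in D_z$ to itself;
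\item \emph{linked} if for each variable $z$ occurring in it, any two values in $D_z$ are connected by some path from $z$ to $z$;
\item \emph{irreducible} if every system made of projections of its constraints is linked, or has a subdirect solution set, or contains two variables joined by no path.
\end{itemize}

\begin{fact}[Zhuk \cite{Zhu20}]\label{fact:zhuk}
For every box $X=D_1\times\dots\times D_n$, one of the following holds.
\begin{enumerate}
\item[(a)] There is a box $X'\subsetneq X$ such that every satisfiable, cycle-consistent and irreducible system over $X$ has a solution in $X'$.
\item[(b)] Whenever $|D_i|>1$, there is a homomorphism from $(D_i;w)$ onto $(\mathbb Z_{p_i};x_1+\dots+x_m)$ for some prime $p_i$.
\end{enumerate}
\end{fact}

This combines Theorems 5.1, 5.5 and 5.6 of \cite{Zhu20}, numbered 4.1, 4.3 and 4.4 in an earlier arXiv version. In (a), one side is replaced by a binary absorbing subuniverse, a center, or a class of a congruence with polynomially complete quotient. The choice depends only on $X$.

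\begin{lemma}\label{lem:helly}
If a family $\mathcal R$ of closed subsets of $D^n$ has empty intersection, then so does some subfamily with at most $(2nd+2)^d$ members.
\end{lemma}
\begin{proof}
A family \emph{refutes} a box if its members have no common point in it. We show by induction on $s\le d$ that if $\mathcal R$ refutes a box $X$ with sides of size at most $s$, then at most $(2nd+2)^s$ members do. For $s=1$, one member suffices.

Let $s\ge2$ and $h=(2nd+2)^{s-1}$, so that $h>nd$. By an inner induction on $\sigma=\sum_i(|D_i|-1)$, we show that $2h(\sigma+n+1)$ members suffice. This is enough, since $\sigma+n\le nd$.

\textbf{Case 1:} The common points in $X$ of some subfamily $\mathcal G$ with $|\mathcal G|\le2h$ do not project onto some side. If there are no such points, we are done. This covers $\sigma=0$. Otherwise, replace that side by the projection, apply the inner induction, and add $\mathcal G$.

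\textbf{Case 2:} There is no such subfamily. Let $\Theta$ be any system whose constraints are projections of sets $R\cap X$ with $R\in\mathcal R$. Then
\begin{itemize}
\item[$(*)$] for every variable $z$ and every $a\in D_z$, any $2h$ or fewer constraints of $\Theta$ have a common solution in $X$ with $z=a$.
\end{itemize}

\textbf{Claim 1:} $\Theta$ is cycle-consistent.

\emph{Proof of the claim.} Its constraints are subdirect by $(*)$. Fix $z$ and $a\in D_z$. Start with $E_z=\{a\}$ and $E_x=D_x$ for $x\ne z$. Repeatedly delete a value from some $E_x$ if some constraint on $x$ has no tuple with this value inside the current sets. If a set became empty, the at most $nd$ constraints used so far would contradict $(*)$. So the process stops with nonempty sets in which every value extends in every constraint. Any path from $z$ to $z$ can be followed inside these sets, and hence connects $a$ to $a$.

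\textbf{Claim 2:} If any two variables of $\Theta$ are joined by a path and $\Theta$ is not linked, then its solution set is subdirect.

\emph{Proof of the claim.} Fix a variable $z$ of $\Theta$ and $a\in D_z$. For a path $P$ from $z$ to $x$, let $E(P)$ be the set of values to which $P$ connects $a$. It is nonempty and closed. For two such paths, Claim 1 gives $E(P)\cup E(Q)\subseteq E(PP^{-1}Q)$. So the union $E_x$ of these sets is one of them, and is closed. Moreover, $E_x\ne D_x$. Otherwise every value of every variable of $\Theta$ would be connected through $x$ to the value $a$ of $z$, and $\Theta$ would be linked.

Suppose that $\Theta$ has no solution with $z=a$. Consider the box with side $\{a\}$ for $z$, sides $E_x$ for the other variables of $\Theta$, and arbitrary singletons elsewhere. By the outer induction, at most $h$ constraints of $\Theta$ refute it. Add at most $n$ constraints that join all variables of $\Theta$ by paths. They force $x\in E_x$ for all $x$ once $z=a$. We obtain at most $h+n\le2h$ constraints that contradict $(*)$. This proves the claim.

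By the two claims, every subfamily of $\mathcal R$, restricted to $X$, is a cycle-consistent and irreducible system. If Fact~\ref{fact:zhuk}(a) holds, the inner induction gives a small enough subfamily that refutes $X'$. By (a), the same subfamily refutes $X$.

If (b) holds, we get a homomorphism $\pi$ from $X$ onto $G=\prod\mathbb Z_{p_i}$. Its fibers are boxes with sides of size at most $s-1$. Every nonempty subset of $G$ closed under the idempotent operation $x_1+\dots+x_m$ is a coset, because a translate containing $0$ is closed under addition. Start with $\mathcal G=\emptyset$. While the image $H$ of the common points of $\mathcal G$ in $X$ is nonempty, choose a point of $H$ and add at most $h$ members that refute its fiber. The coset $H$ shrinks in each round, and $|G|$ has at most $n$ prime factors. So after at most $n+1$ rounds, $\mathcal G$ refutes $X$.
\end{proof}

\begin{theorem}\label{thm:wnu}
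Let $K$ be fixed. If $L$ has a WNU polymorphism, then {\radj} is in coNP. If $\Gamma$ is fixed as well, then for every $L$ the problem is polynomially equivalent to CSP$(L)$.
\end{theorem}
\begin{proof}
A \emph{scenario tree} of depth $t$ is a rooted tree with its root at level $1$ and all leaves at level $t$. Each node at level $j$ has its own copy of $V_j$ and, if $j\ge2$, is labeled by an attack for stage $j$. An assignment of all copies is \emph{valid} if it obeys all labels and every root-to-leaf path carries a tuple of $W_t$. At depth $K$, the valid assignments are the solutions of an $L$-formula, consisting of constants and one copy of $\varphi$ per leaf.

If $W_1\ne\emptyset$, every scenario tree has a valid assignment, built from the root downwards by \eqref{eq:W}. Conversely, if the tree of depth $K$ that branches on all attacks has one, then $W_1\ne\emptyset$. For fixed $K$ and $\Gamma$, this tree has polynomial size. As CSP$(L)$ is the special case without vulnerable variables, the second statement follows.

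For the first statement, it suffices by Fact~\ref{fact:alg}(a) to find, for each No-instance, a tree of depth $K$ and polynomial size with no valid assignment. The root alone is such a tree of depth $1$. Suppose we have one of depth $t-1$ with $\nu$ nodes. Consider the set of assignments that obey its labels. For each leaf $\lambda$ and attack $S$, consider also the set of assignments whose path to $\lambda$ carries a tuple of $P_t(S)$. These sets are invariant, and by \eqref{eq:W} their intersection is empty. By Lemma~\ref{lem:helly}, at most $(2\nu nd+2)^d$ pairs $(\lambda,S)$ are needed for this.

For each of these pairs, give $\lambda$ a child labeled $S$. Give each remaining leaf a child labeled $\emptyset$. The new tree has depth $t$ and no valid assignment. After $K-1$ steps, its size is still polynomial in $n$.
\end{proof}

\section{Hardness Results}\label{sec:hard}

In reductions, we may use any fixed nonempty invariant relation $R$ whose columns are pairwise distinct, where the $r$ tuples of $R$ are written as the rows of a matrix. This is the construction of Geiger \cite{Gei68}. Being an $r$-ary polymorphism is expressed by an $L$-formula with one variable for each element of $D^r$. Projecting its solution set onto the variables named by the columns gives $R$. We put the auxiliary variables in the last stage and make them invulnerable, so the winner does not change.

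Hardness for $K=2$ carries over to larger $K$ by appending empty stages.

\subsection{Languages without a Weak Near-Unanimity Polymorphism}

\begin{theorem}\label{thm:sigma}
If $L$ has no WNU polymorphism, then {\radj} is $\Sigma^p_{2K-1}$-hard for each fixed $K\ge2$.
\end{theorem}
\begin{proof}
For 3-clauses with default $0$, this is \cite[Theorem 2]{GLW22}. We recall the argument. Take a sentence $\exists A_1\forall B_2\exists A_2\cdots\forall B_K\exists A_K\,\psi$ with $|B_t|=\Gamma$ for all $t$. Put $A_t$ and $B_t$ in stage $t$, along with two vulnerable variables $y_q^0,y_q^1$ for each $q\in B_t$. Use the formula
\[
\bigvee_q(y_q^0\wedge y_q^1)\ \vee\ \Big(\psi\wedge\bigwedge_q\big((y_q^0\vee\neg q)\wedge(y_q^1\vee q)\big)\Big),
\]
converted to 3-CNF with auxiliary variables in stage $K$. If some pair is not attacked, the planner wins by the first disjunct. Otherwise exactly one variable of each pair is attacked, and attacking $y_q^\varepsilon$ forces $q=\varepsilon$. So the planner wins if and only if the sentence is true.

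Now take $B$ and $\pi$ from Fact~\ref{fact:alg}(b), and fix $a_0\in\pi^{-1}(0)$ and $a_1\in\pi^{-1}(1)$. The preimage of a 3-clause under $\pi$ is invariant and has distinct columns. Restrict all variables to $B$, replace each clause by its preimage, and use the default $a_0$. Winning strategies transfer in one direction through $\pi$ and in the other through $\varepsilon\mapsto a_\varepsilon$.
\end{proof}

\subsection{Languages with an Edge but No Near-Unanimity Polymorphism}

\begin{theorem}\label{thm:affine}
If $L$ has an edge but no NU polymorphism, then {\radj} is coNP-hard for $K=2$.
\end{theorem}
\begin{proof}
We adapt the hardness proof for decoding linear codes \cite{BMT78}. Take $B$, $G$ and $\pi$ from Fact~\ref{fact:alg}(c). Fix $a,b\in B$ with $\pi(a)=0\ne\pi(b)$. The relation $\pi(u)+\pi(v)=\pi(z)$ on $B$ is invariant and has distinct columns. Longer sums can be expressed with auxiliary variables.

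Consider an instance of exact cover by 3-sets \cite{GJ79}, with a ground set $U$ of size $3q$ and sets $T_1,\dots,T_m$. In stage 2, create variables $z_u$ for $u\in U$ and vulnerable variables $y_1,\dots,y_m$ with default $a$. Let $\Gamma=q$ and impose
\[
\sum_{u\in U}\pi(z_u)=\pi(b),\qquad \sum_{u\in T_j}\pi(z_u)=\pi(y_j)\quad(j=1,\dots,m).
\]
If the adversary attacks an exact cover, these equations imply $\pi(b)=0$, so the planner loses. If there is no exact cover, every attack leaves some $u$ uncovered. The planner then wins by giving the value $b$ to $z_u$ and to all $y_j$ with $u\in T_j$, and the value $a$ to the other variables $z_{u'}$ and $y_j$.
\end{proof}

\subsection{Languages without an Edge Polymorphism}

A \emph{switch} consists of an invariant relation $T\subseteq D\times D^\ell\times D^\ell$, values $a,b\in D$, a set $C\subseteq D^\ell$, and tuples $c\in C$ and $c'\in D^\ell\setminus C$ such that
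\begin{itemize}
\item[(S1)] if $(a,u,v)\in T$, then $u\in C$ if and only if $v\in C$;
\item[(S2)] $T$ contains $(a,c,c)$, $(a,c',c')$ and all of $\{b\}\times\{c,c'\}^2$.
\end{itemize}
The model case is the dual-Horn relation $y\vee(u=v)$ with $a=0$ and $b=1$. It matters that a single variable controls the switch, because the adversary attacks single variables.

\begin{lemma}\label{lem:switch}
If $L$ has no edge polymorphism, it has a switch whose columns are pairwise distinct.
\end{lemma}
\begin{proof}
Let $F$ be the set of binary polymorphisms, viewed through their value tables as a subset of $D^\ell$ with $\ell=d^2$. Let $x,y\in F$ be the two projections. The relation
\[
R=\big\{\big(t(x,x,y,y,y,y),\ t(x,y,x,y,x,y),\ t(x,y,x,y,y,x)\big): t\text{ a 6-ary polymorphism}\big\}
\]
is an invariant subset of $F^3$. For $f\in F$, let $R_f=\{(u,v):(f,u,v)\in R\}$. Exchanging the last two arguments of $t$ shows that $R_f$ is symmetric. Choosing $t=f(u(z_1,z_2),u(z_3,z_4))$ shows $(u,u)\in R_f$ for all $u\in F$. So $R_f$ is an undirected graph on $F$ with all loops. Choosing $t=z_5$ shows $(x,y)\in R_y$.

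\textbf{Claim:} The graph $R_x$ has no path from $x$ to $y$.

\emph{Proof of the claim.} Suppose it has one. We show that the variety of $L$ is congruence modular, which contradicts Fact~\ref{fact:alg}(d). The argument is an instance of the test in \cite{DKS12}. By Gumm's characterization \cite{Gum83}, it suffices to verify the shifting property in each algebra of the variety. So let $\alpha,\beta,\gamma$ be congruences with $\alpha\cap\beta\subseteq\gamma$, and let
\[
(p,p'),(q,q')\in\alpha,\qquad (p,q),(p',q')\in\beta,\qquad (p',q')\in\gamma.
\]
We must show $(p,q)\in\gamma$.

Let $t$ witness an edge $(u,v)$ of $R_x$, so that the identity $t(x,x,y,y,y,y)=x$ holds. For $s\in\{p,q\}^4$, let $s'$ be obtained by priming every entry. The elements $t(p,q,s)$ and $t(p,q,s')$ are $\alpha$-related. They are $\beta$-related to $t(p,\dots,p)=p$ and to $t(p,p,p',p',p',p')=p$, respectively, and hence to each other. So they are $\gamma$-related. Also, $t(p,q,s')$ is $\gamma$-related to $t(p,q,p',p',p',p')$, which does not depend on $s$. Thus all elements $t(p,q,s)$ lie in one $\gamma$-class, including $u(p,q)$ and $v(p,q)$. Following the path from $x$ to $y$ gives $(p,q)\in\gamma$. This proves the claim.

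We now isolate one controlling coordinate. For $0\le j\le\ell$, let $F_j$ be the set of $f\in F$ that agree with $x$ on the first $j$ coordinates, and let $G_j=\bigcup_{f\in F_j}R_f$. The vertices $x$ and $y$ are adjacent in $G_0$ and disconnected in $G_\ell=R_x$. Let $j\ge1$ be the least index for which they are disconnected in $G_j$, and let $C$ be the component of $x$ in $G_j$. Some edge $(c,c')$ of $G_{j-1}$ has $c\in C$ and $c'\notin C$. Choose $f^*\in F_{j-1}$ with $(c,c')\in R_{f^*}$, and set
\[
a=x_j,\qquad b=f^*_j,\qquad T=\{(f_j,u,v): f\in F_{j-1},\ (u,v)\in R_f\}.
\]
The relation $T$ arises from $R$ by fixing and projecting coordinates, so it is invariant. If $(a,u,v)\in T$, then $(u,v)$ is an edge of $G_j$, which gives (S1). The loops of $R_x$ and $R_{f^*}$ and the symmetry of $R_{f^*}$ give (S2).

Finally, we make the columns distinct. If $c_i=c'_i$, restrict $T$ to $u_i=v_i=c_i$ and delete coordinate $i$ from $u$ and $v$. If $(c_i,c_i')=(c_{i'},c'_{i'})$ for some $i'\ne i$, restrict $T$ to $u_i=u_{i'}$ and $v_i=v_{i'}$, and again delete coordinate $i$. Treating $C$, $c$ and $c'$ in the same way yields another switch. When neither step applies, the four tuples in $\{b\}\times\{c,c'\}^2$ distinguish all columns.
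\end{proof}

Fix such a switch. A \emph{node} is an $\ell$-tuple of new invulnerable variables. For a nonempty set $Y=\{y_1,\dots,y_m\}$ of variables, we say that $Y$ \emph{links} the nodes $u$ and $v$ if we impose
\[
T(y_1,u,s_1)\wedge T(y_2,s_1,s_2)\wedge\dots\wedge T(y_m,s_{m-1},v),
\]
where $s_1,\dots,s_{m-1}$ are new nodes in the last stage. By (S1) and (S2), links have two properties.
\begin{itemize}
\item[(L1)] If the link is satisfied and all of $Y$ has value $a$, then $u\in C$ if and only if $v\in C$.
\item[(L2)] Let $Y$ take values in $\{a,b\}$ and let $u,v\in\{c,c'\}$. If $u=v$ or some variable in $Y$ has value $b$, then the link can be satisfied.
\end{itemize}
In the constructions that use links, all defaults are $a$.

\begin{theorem}\label{thm:vc}
If $L$ has no edge polymorphism, then {\radj} is coNP-hard for $K=2$.
\end{theorem}
\begin{proof}
Take a vertex cover instance with edges $e_1,\dots,e_m$ and size bound $\Gamma$. In stage 2, create a vulnerable variable $y_p$ for each vertex $p$, and nodes $u_0,\dots,u_m$. Impose $u_0=c$ and $u_m=c'$. For each $i$ and each endpoint $p$ of $e_i$, let $\{y_p\}$ link $u_{i-1}$ and $u_i$.

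If the adversary attacks a vertex cover, (L1) forces $c'\in C$, so the planner loses. If the attack misses an edge $e_i$, the planner gives all unattacked $y_p$ the value $b$ and sets $u_0=\dots=u_{i-1}=c$ and $u_i=\dots=u_m=c'$. This wins by (L2).
\end{proof}

\begin{theorem}\label{thm:pspace}
If $L$ has no edge polymorphism and $K$ is part of the input, then {\radj} is PSPACE-hard for every fixed $\Gamma\ge1$.
\end{theorem}
\begin{proof}
Let $\Phi=Q_1p_1\cdots Q_rp_r\,\psi$ be a quantified Boolean sentence, where $\psi$ is in CNF with nonempty clauses. We use $K=r+1$ stages. Stage 1 contains nodes $u_0,v_0$, constrained to equal $c,c'$. For $i=1,\dots,r$, stage $i+1$ contains nodes $u_i,v_i$ and two disjoint sets $Y_i^0,Y_i^1$ of $\Gamma$ vulnerable variables each. Attacking $Y_i^\varepsilon$ stands for $p_i=\varepsilon$. We impose the following links.
\begin{itemize}
\item If $Q_i=\forall$, each of $Y_i^0$ and $Y_i^1$ links $u_{i-1}$ and $u_i$, and also $v_{i-1}$ and $v_i$.
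\item If $Q_i=\exists$, we add a node $z_i$ to stage $i$. The set $Y_i^0$ links $u_{i-1}$ and $u_i$, and also $z_i$ and $v_i$. The set $Y_i^1$ links $z_i$ and $u_i$, and also $v_{i-1}$ and $v_i$.
\item For each clause, take the union of the sets $Y_i^\varepsilon$ for which $p_i=\varepsilon$ falsifies a literal of the clause. This union links $u_r$ and $v_r$.
\end{itemize}
The node $z_i$ acts as a midpoint, as in Savitch's recursion \cite{Sav70}. Its value determines which attack keeps $u_i$ and $v_i$ apart.

\textbf{Claim 1:} If $\Phi$ is false, the adversary wins.

\emph{Proof of the claim.} In stage $i+1$, the adversary attacks $Y_i^{\varepsilon_i}$. If $Q_i=\forall$, the value $\varepsilon_i$ is chosen so that the remaining sentence stays false. If $Q_i=\exists$, both values keep it false, and the adversary takes $\varepsilon_i=1$ if $z_i\in C$ and $\varepsilon_i=0$ otherwise.

Suppose that the final assignment satisfies all constraints. By (L1) and induction, $u_i\in C$ and $v_i\notin C$ for all $i$. Some clause is false under $(\varepsilon_1,\dots,\varepsilon_r)$. All variables of its linking set were attacked, which contradicts (L1).

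\textbf{Claim 2:} If $\Phi$ is true, the planner wins.

\emph{Proof of the claim.} The planner gives all unattacked vulnerable variables the value $b$ and uses only $c$ and $c'$ for nodes. The attack in stage $i+1$ contains at most one of $Y_i^0,Y_i^1$ entirely. Let $\varepsilon_i$ be its superscript, or $0$ if there is none. Then $Y_i^{1-\varepsilon_i}$ contains a variable of value $b$, so its links can be satisfied by (L2). The planner chooses $u_i$ and $v_i$ so that the two links of $Y_i^{\varepsilon_i}$ join equal nodes.

The planner maintains the following condition: either $u_i=v_i$, or $(u_i,v_i)=(c,c')$ and $\Phi$ remains true after substituting $\varepsilon_1,\dots,\varepsilon_i$. It holds for $i=0$, and universal steps preserve it. Let $Q_i=\exists$. If $u_{i-1}=v_{i-1}$, the planner gives $z_i$ the same value, and $u_i=v_i$ follows. Otherwise, let $\varepsilon$ be a value of $p_i$ that keeps the sentence true. In stage $i$, the planner sets $z_i=c'$ if $\varepsilon=0$ and $z_i=c$ if $\varepsilon=1$. Then $\varepsilon_i=\varepsilon$ leads to $(u_i,v_i)=(c,c')$, and $\varepsilon_i\ne\varepsilon$ leads to $u_i=v_i$.

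At the end, either $u_r=v_r$ or $(\varepsilon_1,\dots,\varepsilon_r)$ satisfies $\psi$. In the latter case, the linking set of each clause contains some $Y_i^{1-\varepsilon_i}$. In both cases, all clause links can be satisfied by (L2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first column of Table~\ref{tab} follows from Theorem~\ref{thm:wnu} and Fact~\ref{fact:alg}(a). In the other columns, the first row is Theorem~\ref{thm:nu}, and the second follows from Theorems~\ref{thm:edge} and~\ref{thm:affine}. The third row follows from Theorems~\ref{thm:wnu}, \ref{thm:vc} and~\ref{thm:pspace}, and the fourth from Theorems~\ref{thm:sigma} and~\ref{thm:pspace}, together with the general bounds at the start of Section~\ref{sec:upper}.
\end{proof}

\section{Consequences}

\subsection{Robust Adjustable SAT}\label{sec:bool}

In \cite{GLW22}, attacks always set variables to zero. This breaks the symmetry between Horn and dual-Horn formulas.

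\begin{cor}
Let $D=\{0,1\}$, and restrict {\radj} to instances in which all defaults are $0$. If $L$ is Horn, that is, closed under $\wedge$, the problem is in P even with $K$ and $\Gamma$ in the input. For every other $L$, Table~\ref{tab} applies unchanged.
\end{cor}
\begin{proof}
Let $L$ be Horn. For $\Gamma=0$ the problem is CSP$(L)$, so let $\Gamma\ge1$. Each $f\in W_{t-1}$ has extensions in $W_t$ obeying the attacks $\emptyset$ and $\{y\}$ for $y\in Y_t$. Their coordinatewise conjunction lies in $W_t$, extends $f$ and vanishes on $Y_t$. Hence the planner wins if and only if $\varphi$ has a solution that vanishes on all vulnerable variables. This is an instance of Horn-SAT.

If $L$ is not Horn, we check that our reductions can use the default $0$. In Theorems~\ref{thm:sigma} and~\ref{thm:affine}, we have $B=\{0,1\}$. Exchanging the two values of $\pi$ preserves Fact~\ref{fact:alg}(b) and (c), so we may assume $\pi(0)=0$.

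It remains to find a switch with $a=0$ when $L$ has no edge polymorphism. If there is no WNU polymorphism, all relations are invariant and we take $y\vee(u=v)$. Otherwise, $L$ is closed under $\wedge$, $\vee$, majority or $x\oplus y\oplus z$; these are Schaefer's cases \cite{Sch78}. The last two give edge polymorphisms, so $L$ is closed under $\vee$. A switch with $a=1$ would have $b=0$ and would contain
\[
(1,c,c)\vee(0,c,c')=(1,c,c\vee c')\quad\text{and}\quad(1,c',c')\vee(0,c',c)=(1,c',c\vee c').
\]
This contradicts (S1). So the switch from Lemma~\ref{lem:switch} has $a=0$.
\end{proof}

\subsection{Scenario Generation}\label{sec:ccg}

Two-stage robust problems are commonly solved by generating scenarios one at a time \cite{ZZ13}. For $K=2$, the method keeps a list of attacks, initially empty. In each iteration, it picks any first-stage assignment $f$ that lies in $P_2(S)$ for all listed $S$. It then adds any attack $S$ with $f\notin P_2(S)$. It answers No if there is no such assignment, and Yes if there is no such attack.

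\begin{theorem}
If $L$ has a $k$-edge polymorphism, every run of scenario generation has $O(n^{k-1})$ iterations. If $L$ has no edge polymorphism, there are instances with runs of $2^{\Omega(n)}$ iterations, whichever rule selects the added attack.
\end{theorem}
\begin{proof}
The set of admissible first-stage assignments is invariant and shrinks with each added attack. So the first statement follows from Lemma~\ref{lem:chain}.

For the second, take first-stage variables $x_1,\dots,x_{2\Gamma}$, vulnerable variables $y_1,\dots,y_{2\Gamma}$, and second-stage nodes $u_0,\dots,u_{2\Gamma}$ with $u_0=c$ and $u_{2\Gamma}=c'$. Let each of $\{x_i\}$ and $\{y_i\}$ link $u_{i-1}$ and $u_i$. Then $n=O(\Gamma)$. For an index set $I$ of size $\Gamma$, let $f_I$ set $x_i=b$ for $i\in I$ and $x_i=a$ otherwise. By (L1) and (L2), the only attack that defeats $f_I$ is $\{y_i:i\in I\}$. So a run may pick all $\binom{2\Gamma}{\Gamma}\ge2^\Gamma$ assignments $f_I$ in turn.
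\end{proof}

\section{Conclusions}

Each of the three sources of hardness in robust adjustable SAT is governed by its own algebraic condition. Under the usual complexity assumptions, the constraints are tractable exactly with a weak near-unanimity polymorphism. An unbounded number of stages with a fixed budget is tractable exactly with an edge polymorphism. An unbounded budget is tractable exactly with a near-unanimity polymorphism.

Several variants remain open. We assumed that constants are available. On domains with more than two elements, our reductions choose the default value to suit the language, and prescribing it in advance may produce further cases, as it does for Horn formulas. Finally, we treated feasibility only. With costs, the winning sets need not be invariant, so a classification of the optimization problem would require other tools.

\end{document}
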